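# On the Limits of Exact Nonnegative Factorization for Matrices Diagonalized by a Soules Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $V$ be a symmetric nonnegative matrix and let $B_r$ be a best approximation to $V$ of rank $r$. Catral, Han, Neumann, and Plemmons showed that $B_r$ has a nonnegative factorization $WH$ of inner dimension $r$ when $V$ is generated by a Soules basis with nonnegative, decreasingly ordered eigenvalues. They asked which $V$ have this property for every $r$.

We determine how far their theorem extends if the Soules eigenvectors are kept, the eigenvalues are arbitrary, and $B_r$ is assumed nonnegative. The non-Perron eigenvectors of $B_r$ with nonzero eigenvalues correspond to a set $S$ of nodes of a binary tree. In the worst case over the Perron vector and the eigenvalues, the least inner dimension of a factorization with $\operatorname{rank}(W)=r$ is exactly one more than the size of the closure of $S$ under lowest common ancestors. Thus the theorem persists **precisely for the closed sets**, and for $r\ge2$ the overall worst case is $2r-2$. Without the condition on $W$, the worst case lies between $3r/2-1$ and $2r-2$. If $B_r$ is positive semidefinite, it is completely positive, and its largest possible cp-rank is $\binom r2+1$.

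We then give integer matrices $V$ with Soules eigenvectors such that, for each $r\le\operatorname{rank}(V)$, $B_r$ has a nonnegative factorization of inner dimension $r$ **if and only if a Hadamard matrix of order $r$ exists**. Finally, we show that the property in the question above is **strongly NP-hard** to recognize, even for positive semidefinite doubly stochastic matrices with Soules eigenvectors whose approximations $B_r$ are all nonnegative.

## 1 Introduction

For a nonnegative matrix $V\in\mathbb R^{n,n}$ and a positive integer $r$, the *nonnegative matrix factorization* (NNMF) problem is

$$\min\ \|V-WH\|_F\quad\text{subject to}\quad W\in\mathbb R^{n,r},\ H\in\mathbb R^{r,n},\ W\ge0,\ H\ge0. \tag{1.1}$$

The minimum is attained, because the feasible products form a closed set. A classical result bounds it from below.

**LEMMA 1.1** (Eckart–Young [4]) *Let $V=\sum_i d_iu_iu_i^T$, where the $u_i$ are orthonormal and $|d_1|\ge\dots\ge|d_n|$. Then $B_r=\sum_{i\le r}d_iu_iu_i^T$ minimizes $\|V-B\|_F$ over the matrices $B$ of rank at most $r$. It is the only minimizer if $|d_r|>|d_{r+1}|$.*

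We use three measures of the size of a factorization $B=WH$ with $W,H\ge0$. The least inner dimension is the *nonnegative rank* $\operatorname{rank}_+(B)$. If we require the ranges $\mathcal R(W)$ and $\mathcal R(B)$ to be equal, it is the *restricted nonnegative rank* $\operatorname{rank}^*_+(B)$ of Gillis and Glineur [7]. If we require $H=W^T$, it is the *cp-rank* $\operatorname{cpr}(B)$, and $B$ is *completely positive* when this is finite. Thus

$$\operatorname{rank}(B)\le\operatorname{rank}_+(B)\le\operatorname{rank}_+^*(B)\le\operatorname{cpr}(B).$$

Call a nonnegative $B$ *exact* if $\operatorname{rank}_+(B)=\operatorname{rank}(B)$ or, equivalently, if $\operatorname{rank}^*_+(B)=\operatorname{rank}(B)$. When $|d_r|>|d_{r+1}|$, Problem (1.1) attains the Eckart–Young bound if and only if $B_r$ is nonnegative and exact.

A *Soules matrix* [14, 5] is an orthogonal matrix $R$ with a positive first column such that $V=R\operatorname{diag}(d_1,\dots,d_n)R^T$ is nonnegative whenever

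$$d_1\ge d_2\ge\dots\ge d_n\ge0. \tag{1.2}$$

Catral, Han, Neumann, and Plemmons [2, Theorem 5.2] showed that under (1.2) all the truncations $B_r$ are exact. They asked for a characterization of the symmetric nonnegative matrices with this property. They also gave a $4\times4$ matrix whose $B_3$ is nonnegative but appeared numerically not to be exact. Our starting point is that the eigenvectors of that matrix do form a Soules basis once they are reordered.

Three lines of earlier work are relevant. (1) Under (1.2), Shaked-Monderer [13] proved that the cp-rank equals the rank. Chen, Han, and Neumann [3] developed a nonsymmetric analogue of Soules bases, again with ordered eigenvalues. (2) Kokol Bukovšek and Šmigoc [10] observed that an indefinite matrix generated by a Soules matrix can have rank $3$ and nonnegative rank $4$. (3) Vavasis [15] proved that exactness of a general nonnegative matrix is NP-hard to decide. This does not settle the complexity of the question in [2], for which a reduction must control all the truncations at once.

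Say that a nonzero symmetric nonnegative matrix is of *Soules type* if a Soules matrix diagonalizes it, with no condition on the order or signs of the eigenvalues. We consider the following questions.

**Question 1.** *Which selections of Soules eigenvectors always give exact matrices, and what inner dimension can the other selections require?*

**Question 2.** *When a selection gives no such guarantee, what decides whether a particular matrix is exact?*

**Question 3.** *Can the matrices all of whose truncations are exact be recognized efficiently?*

Section 2 describes Soules matrices by trees. In Section 3 we answer Question 1 for the restricted nonnegative rank, by a formula that is sharp for every tree and every selection. For the unrestricted nonnegative rank we identify the same exact selections, but our worst-case bounds, $3r/2-1$ and $2r-2$, do not meet. Section 4 gives the sharp bound for the cp-rank. In Section 5 we show that Question 2 contains the existence problems for Hadamard matrices and finite projective planes. In Section 6 we answer Question 3 in the negative, unless P $=$ NP.

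## 2 Initial Analysis Using the Soules Tree

We write $\mathbf 1$ and $J$ for all-ones vectors and matrices. Let $T$ be a binary tree whose vertices are subsets of $\{1,\dots,n\}$. The root is the whole set, and the leaves are the singletons. Every non-leaf vertex $v$, called a *node*, is the disjoint union of its two children $v'$ and $v''$.

Let $x$ be a positive unit vector. Put $\Delta=\operatorname{diag}(x)$ and

$$\mu(A)=\sum_{i\in A}x_i^2,\qquad p_v=\frac{\mu(v')}{\mu(v)},\qquad q_v=1-p_v .$$

Any assignment of numbers $p_v\in(0,1)$ to the nodes arises from some $x$. Define

$$g_v(i)=\begin{cases}\sqrt{q_v/p_v},& i\in v',\\ -\sqrt{p_v/q_v},& i\in v'',\\ 0,& i\notin v,\end{cases}\qquad\qquad R_v=\frac{\Delta g_v}{\sqrt{\mu(v)}} .$$

By Elsner, Nabben, and Neumann [5, Theorem 2.2], the Soules matrices are, up to signs of columns, exactly the matrices with columns $x$ and $R_v$, where each node is listed before its descendants.

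For a set $S$ of nodes, let $\mathcal S(T,S)$ consist of all **nonnegative** matrices

$$B=d_0xx^T+\sum_{v\in S}d_vR_vR_v^T,\qquad d_0>0,\quad d_v\ne0,$$

as $x$ and the eigenvalues vary. They have rank $r=|S|+1$, and every matrix of Soules type lies in such a class. We have $B=d_0\Delta M\Delta$, where

$$M=J+\sum_{v\in S}c_vg_vg_v^T,\qquad c_v=\frac{d_v}{d_0\,\mu(v)}. \tag{2.1}$$

Each of our ranks takes the same value on $B$ and $M$, so we usually work with $M$.

If a vertex $A$ is properly contained in a node $u$, then $g_u$ has a constant value $g_u(A)$ on $A$. Put

$$K_A=1+\sum_{u\in S,\ u\supsetneq A}c_u\,g_u(A)^2,$$

and put $c_v=0$ for $v\notin S$. Then $M_{ii}=K_{\{i\}}$, and $M_{ij}=K_v-c_v$ for $i\in v'$ and $j\in v''$. Hence, if all $c_v\ge0$,

$$M\ge0\iff c_v\le K_v\ \text{ for all }v\in S. \tag{2.2}$$

Let $\overline S$ be the closure of $S$ under lowest common ancestors. It consists of $S$ together with the nodes both of whose children contain a member of $S$ as a subset.

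**LEMMA 2.1** *For $M$ as in (2.1), there are a set $L$ of $|\overline S|+1$ indices and a nonnegative matrix $P$ with column sums $1$ such that*

$$M=M[:,L]\,P=P^TM[L,L]\,P .$$

*If $S\neq\emptyset$, then $|L|\le2|S|$, with equality when the members of $S$ are pairwise disjoint.*

**Proof:** For a vertex $A$, let $S_A=\{v\in S:v\subseteq A\}$. Define $L(A)\subseteq A$ recursively as follows.

(a) If $S_A=\emptyset$, let $L(A)$ consist of any one element of $A$.

(b) If $A\in\overline S$, let $L(A)=L(A')\cup L(A'')$.

(c) Otherwise $A\notin S$ and just one child, say $A'$, contains members of $S$. Let $L(A)=L(A')$.

By induction, $|L(A)|$ is one more than the number of members of $\overline S$ contained in $A$. The same induction gives $|L(A)|\le\max\{1,2|S_A|\}$, with equality when the members of $S$ are disjoint.

For $i\in A$, let $\gamma_A(i)=(g_v(i))_{v\in S_A}$. We claim that all these points lie in the convex hull of those with $i\in L(A)$. Case (a) is trivial. In case (b), the coordinates outside $S_{A'}$ are constant for $i\in A'$, and likewise for $A''$, so induction applies. In case (c), $\gamma_A(i)=0$ for $i\in A''$. Since $0$ is the $\mu$-weighted average of the points with $i\in A'$, induction applies again.

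Take $A$ to be the root and $L=L(A)$. If $G$ has columns $\mathbf 1$ and $g_v$, $v\in S$, the claim says that $G=P^TG[L,:]$ for a matrix $P$ as stated. The identities follow because $M=GDG^T$ with $D$ diagonal. □

Our extremal examples are built with two operations on symmetric matrices. For $0<p<1$ and $q=1-p$, let

$$E\oplus_pF=\begin{bmatrix}E/p&0\\0&F/q\end{bmatrix},\qquad E*F=\begin{bmatrix}E&J\\J&F\end{bmatrix}.$$

Put $M^A=[1]$ for a leaf $A$. For a node $A$, put

$$M^A=\begin{cases}M^{A'}\oplus_{p_A}M^{A''},&A\in S,\\ M^{A'}*M^{A''},&A\notin S.\end{cases} \tag{2.3}$$

On $A\times A$ we have $J+g_Ag_A^T=J\oplus_{p_A}J$. By induction, the matrix obtained at the root is therefore nonnegative and of the form (2.1). Its coefficient $c_v$ is the product, over $u\in S$ with $u\supsetneq v$, of $1/p_u$ or $1/q_u$, according as $v\subseteq u'$ or $v\subseteq u''$. We call it the *tight matrix* of $S$. It is positive semidefinite.

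## 3 When the Eigenvalues Are Arbitrary

We first confirm the numerical observation made in [2].

**EXAMPLE 1** The matrix $B_3$ in [2, (5.5)] is

$$\tfrac32\left(J+g_1g_1^T+\tfrac23g_2g_2^T\right),\qquad g_1=(1,-1,0,0)^T,\quad g_2=(0,0,1,-1)^T .$$

Here $S=\{\{1,2\},\{3,4\}\}$, and $\overline S$ also contains the root. The nonzero nonnegative vectors in the range are the positive multiples of $\mathbf 1+sg_1+tg_2$ with $(s,t)\in[-1,1]^2$. An exact factorization would give a triangle in this square containing the rhombus with vertices $(\pm1,0)$ and $(0,\pm\frac23)$.

A triangle in the square has area at most $2$. A triangle containing a parallelogram has at least twice its area, which here means at least $8/3$. Hence $B_3$ is not exact.

The missing common ancestor is the general obstruction, and each one can cost an additional column.

**THEOREM 3.1** *For every tree $T$ and every set $S$ of its nodes,*

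$$\max_{B\in\mathcal S(T,S)}\operatorname{rank}_+^*(B)=|\overline S|+1,$$

*and the maximum is attained by a positive semidefinite matrix. In particular, all matrices in $\mathcal S(T,S)$ are exact if and only if $\overline S=S$. The largest restricted nonnegative rank of a matrix of Soules type and rank $r\ge2$ is $2r-2$.*

An initial segment of a Soules basis contains all ancestors of its nodes. Thus the exactness result of [2] is a special case of $\overline S=S$.

The main step in the proof concerns disjoint nodes.

**LEMMA 3.2** *Let $p_i=\varepsilon^i$, $q_i=1-p_i$, and*

$$C=\operatorname{diag}(1/p_1,1/q_1)*\dots*\operatorname{diag}(1/p_k,1/q_k).$$

*Then $\operatorname{rank}_+^*(C)=2k$ for all sufficiently small $\varepsilon>0$.*

**Proof:** Only the lower bound needs proof. If a vector in $\mathcal R(C)$ has entries $(y_i,y_i')$ in its $i$th block, then $y_0:=p_iy_i+q_iy_i'$ does not depend on $i$. We use $(y_0,y_1,\dots,y_k)$ as coordinates on $\mathcal R(C)$, with unit vectors $e_0,\dots,e_k$. Nonnegativity becomes

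$$0\le p_iy_i\le y_0,\qquad i=1,\dots,k, \tag{3.1}$$

and the columns of $C$ become $a_i=\mathbf 1+(1/p_i-1)e_i$ and $b_i=\mathbf 1-e_i$.

Suppose that, along a sequence $\varepsilon\to0$, there are $N$ nonzero vectors $w^z$ satisfying (3.1) with

$$a_i=\sum_z\alpha_{iz}w^z,\qquad b_i=\sum_z\beta_{iz}w^z,\qquad \alpha_{iz},\beta_{iz}\ge0 .$$

We must show that $N\ge2k$. Normalize so that $\|w^z\|_\infty=1$. Then $p_i\alpha_{iz}\le1$ and $\beta_{iz}\le1$. Pass to a subsequence on which these numbers converge, each $w^z$ converges to some $\bar w^z$, and the zero pattern of $(\alpha_{iz})$ is constant.

Since $p_ia_i\to e_i$, each set $Z_i=\{z:\bar w^z=e_i\}$, $1\le i\le k$, is nonempty. Let $Z_0$ be the set of remaining indices $z$, and let $I=\{i\ge1:|Z_i|=1\}$. Then

$$N\ge|Z_0|+|I|+2(k-|I|),$$

so it suffices to show that $|Z_0|\ge|I|$.

Fix $i\in I$, with $Z_i=\{f\}$, and let $z\ne f$ have $\alpha_{iz}>0$. The vector $\bar w^z$ has a positive coordinate other than the $i$th. That coordinate of $a_i$ equals $1$, so $\alpha_{iz}=O(1)$. Moreover, $a_i$ satisfies $p_iy_i\le y_0$ with equality, and hence so does $w^z$. For $1\le j<i$, it follows that

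$$\alpha_{iz}w^z_j\le\frac{\alpha_{iz}w_0^z}{p_j}=\frac{p_i}{p_j}\,\alpha_{iz}w_i^z\longrightarrow0 .$$

The $j$th coordinate of $a_i$ is $1$, so $w^f_j>0$ for small $\varepsilon$. The $j$th coordinate of $b_j$ is $0$, and therefore

$$\beta_{jf}=0\qquad\text{for }1\le j<i. \tag{3.2}$$

Now let $j\in I$. Take the limit in the expansion of $b_j$ and keep only the coordinates in $\{0\}\cup I$. The terms from $Z_l$ with $l\ge1$, $l\notin I$, disappear. By (3.2), there are $\kappa_{ji}\ge0$ such that

$$\mathbf 1-e_j-\sum_{i\in I,\ i\le j}\kappa_{ji}e_i$$

lies in the span of the restrictions of the $\bar w^z$, $z\in Z_0$. On these coordinates, $\mathbf 1$ and the $e_i$, $i\in I$, are linearly independent. By triangularity, the $|I|$ displayed vectors are independent as well. Thus $|Z_0|\ge|I|$. □

**Proof of Theorem 3.1:** Lemma 2.1 gives the upper bound. It also shows that the last assertion follows from the formula.

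For the lower bound, let $M$ be the tight matrix of $S$, and let $C=M[L,L]$, with $L$ as constructed in Lemma 2.1. The columns indexed by $L$ span $\mathcal R(M)$. Hence a restricted factorization of $M$ induces one of $C$, and $\operatorname{rank}_+^*(M)\ge\operatorname{rank}_+^*(C)$.

By (2.3) and the definition of $L$, the matrix $C$ is given by an *expression*, in the following sense:

- $[1]$ is an expression.
- If $E,F$ are expressions, so is $E\oplus_pF$.
- If $E,F$ are expressions other than $[1]$, so is $E*F$.

Each occurrence of $\oplus$ has its own free parameter. We prove by induction on the order that *the parameters of any expression can be chosen so that its restricted nonnegative rank equals its order*. This is trivial for $[1]$.

We need a description of ranges. Each expression $E$ has a vector $\omega_E$ with $E\omega_E=\mathbf 1$ and $\mathbf 1^T\omega_E=1$: take $(p\omega_E,q\omega_F)$ for $E\oplus_pF$ and $\frac12(\omega_E,\omega_F)$ for $E*F$. For $a\in\mathcal R(E)$, write $\ell(a)=\omega_E^Ta$. This functional equals $1$ on every column of $E$ and on $\mathbf 1\in\mathcal R(E)$. Then

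$$\mathcal R(E*F)=\{(a,b)\in\mathcal R(E)\times\mathcal R(F):\ell(a)=\ell(b)\}. \tag{3.3}$$

Indeed, the columns lie in the right-hand side. Conversely, the range contains all vectors $(a,\ell(a)\mathbf 1)$ and $(\ell(b)\mathbf 1,b)$, among them $(\mathbf 1,\mathbf 1)$, and these span the right-hand side.

*Case 1: $C=E\oplus_pF$.* Choose the parameters of $E$ and $F$ by induction. A nonnegative vector used to generate a column of one diagonal block must vanish on the other block. Hence the restricted nonnegative ranks add.

*Case 2: the last operation is $*$.* This operation is associative and, up to a permutation, commutative. So $C=C_1*\dots*C_k$, where $k\ge2$ and the last operation of each $C_i$ is $\oplus$. If all the $C_i$ have order $2$, apply Lemma 3.2.

Otherwise, up to a permutation, $C=(E\oplus_pF)*G$ with $F,G\ne[1]$. Choose the parameters of the smaller expressions $E$ and $F*G$ by induction. Only $p$ remains free. Multiplying the first two block rows of $C$ by $p$ and $q$, respectively, preserves the restricted nonnegative rank and gives

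$$C(p)=\begin{bmatrix}E&0&pJ\\0&F&qJ\\J&J&G\end{bmatrix}.$$

Its columns lie in the space

$$\mathcal U=\{(a,b,c)\in\mathcal R(E)\times\mathcal R(F)\times\mathcal R(G):\ell(a)+\ell(b)=\ell(c)\},$$

which does not depend on $p$.

Suppose that $\operatorname{rank}_+^*(C(p))\le N$ for all $p\in(0,1)$. Normalize the left factors to have column sums $1$, so that the right factors are bounded. Letting $p\to0$ along a subsequence, we obtain $N$ nonnegative vectors $(a,b,c)\in\mathcal U$ whose cone contains the columns of $C(0)$.

The first blocks of the vectors with $a\ne0$ generate the columns of $E$, so there are at least $\operatorname{rank}_+^*(E)$ such vectors. The last two block columns of $C(0)$ can use only vectors with $a=0$. For these, $(b,c)\in\mathcal R(F*G)$ by (3.3), so there are at least $\operatorname{rank}_+^*(F*G)$ of them. Thus $N$ is at least the order of $C$, and some $p$ has the required property. □

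Removing the condition on $\mathcal R(W)$ does not remove the linear loss.

**COROLLARY 3.3** *For every $r$ there is a positive semidefinite $B$ of Soules type with rank $r$ and $\operatorname{rank}_+(B)\ge3r/2-1$. For every $r\ge3$ and $K>0$ there is a positive definite $V$ of Soules type, with $B_r$ unique and nonnegative, such that*

$$\|V-WH\|_F\ge K\,\|V-B_r\|_F>0$$

*for all nonnegative $W,H$ of inner dimension less than $3r/2-1$.*

**Proof:** We use a rank argument as in [7]. Suppose that a symmetric $C$ of rank $\rho$ has a nonnegative factorization $WH$ of inner dimension $N\le\rho+1$. Sylvester's inequality gives $\operatorname{rank}(W)+\operatorname{rank}(H)\le2\rho+1$, so one factor has rank $\rho$. Transposing if necessary, we get $\operatorname{rank}_+^*(C)\le N$.

The matrices of Lemma 3.2 with $k=2$ and $k=3$ therefore have ranks $3$ and $4$ and nonnegative ranks $4$ and $6$. Both ranks add under $\oplus_p$. Combine $\lfloor r/4\rfloor$ copies of the second matrix with, according to the remainder of $r$, nothing, one or two copies of $[1]$, or the first matrix. The result is a tight matrix, and it gives the required $B$.

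For $r\ge3$, $B$ is not exact and hence is singular. Let $V=B+\epsilon\sum_{v\notin S}R_vR_v^T$. For small $\epsilon>0$, this matrix is positive definite, nonnegative by (2.2), and has $B$ as its unique best approximation of rank $r$. As $\epsilon\to0$, $\|V-B\|_F\to0$, whereas $B$ has positive distance from the closed set of products $WH$ in question. □

## 4 When B Is Positive Semidefinite

For positive probability vectors $p^1,\dots,p^k$, let

$$C(p^1,\dots,p^k)=\operatorname{diag}(p^1)^{-1}*\dots*\operatorname{diag}(p^k)^{-1}.$$

Each diagonal block is obtained from copies of $[1]$ by operations $\oplus_p$, so this is a tight matrix. The next lemma turns its factorizations into probability spaces, even when they are not symmetric.

**LEMMA 4.1** *Let $M$ be nonnegative and positive semidefinite, with $C=C(p^1,\dots,p^k)$ as a principal submatrix. Suppose that $M=WH$, where $W,H\ge0$ have inner dimension $N$ and*

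$$\operatorname{rank}(W)=\operatorname{rank}(H)=\operatorname{rank}(M).$$

*Then some probability space with at most $N$ points carries pairwise independent random variables $U_1,\dots,U_k$ with laws $p^1,\dots,p^k$. The rank condition holds if $N=\operatorname{rank}(M)$ or if $H=W^T$.*

**Proof:** Let $\omega_i$ be $p^i$ placed on the $i$th block of $C$ and extended by zeros. Then $\omega_i^TM\omega_j=1$ for all $i,j$. Positive semidefiniteness gives $M(\omega_i-\omega_j)=0$. By the rank condition, $W^T$ and $H$ have the same nullspace as $M$. Hence $s=W^T\omega_i$ and $t=H\omega_i$ do not depend on $i$.

The numbers $\pi_z=s_zt_z$ are nonnegative and sum to $1$. We use them as probabilities. If $\pi_z=0$, the $z$th rank one term of $WH$ contributes nothing to $C$.

If $\pi_z>0$, then column $z$ of $W$ and row $z$ of $H$ are both nonzero on every block. Since the $i$th block of $C$ is diagonal, both are supported there on one common index $a=:U_i(z)$. Their entries at that index are $s_z/p^i_a$ and $t_z/p^i_a$. Consequently,

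$$C_{(i,a),(j,b)}=\frac{\Pr(U_i=a,\ U_j=b)}{p^i_a\,p^j_b}.$$

The diagonal entries give the laws, and the off-diagonal blocks give pairwise independence. □

Under (1.2) the cp-rank equals the rank [13]. Without the ordering, complete positivity survives, but the cp-rank can be quadratic. The number in the next theorem is familiar for $r-1$ pairwise independent events: Koller and Megiddo [11] showed that so many sample points suffice, and Karloff and Mansour [9] showed that they can be necessary. Our upper bound extends the former result to trees. Sharpness follows from the latter and Lemma 4.1, and we include the short argument.

**THEOREM 4.2** *Every positive semidefinite matrix $B$ of Soules type and rank $r$ is completely positive, and*

$$\operatorname{cpr}(B)\le\binom r2+1 .$$

*For every $r$, equality holds for some such $B$.*

**Proof:** In (2.1) all $c_v>0$ for $v\in S$. By (2.2), $\theta_v:=c_v/K_v\le1$. Take independent random variables $\xi_v$, $v\in S$, equal to $\sqrt{q_v/p_v}$ with probability $p_v$ and to $-\sqrt{p_v/q_v}$ otherwise. They have mean $0$ and variance $1$. Also, $\xi_vg_v(i)\ge-1$ for all $i$, and $\xi_v^2=1+\kappa_v\xi_v$ for a constant $\kappa_v$.

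For vertices $A$ and for $v\in S$, define

$$Y_A=\prod_{u\in S,\ u\supsetneq A}\left(1+\sqrt{\theta_u}\,\xi_u\,g_u(A)\right)\ge0,\qquad \eta_v=\sqrt{\theta_v}\,\xi_vY_v .$$

Telescoping the product gives

$$Y_A=1+\sum_{u\in S,\ u\supsetneq A}\eta_u\,g_u(A). \tag{4.1}$$

Each $\eta_v$ has mean zero. Of two distinct nodes $u,v\in S$, one, say $v$, is not an ancestor of the other. Then $\xi_v$ is independent of $\eta_uY_v$, so $\mathbb E\,\eta_u\eta_v=0$. Induction from the root, using (4.1), now gives $\mathbb E\,Y_v^2=K_v$ and $\mathbb E\,\eta_v^2=c_v$. Thus

$$w=(Y_{\{i\}})_{i=1}^n=\mathbf 1+\sum_{v\in S}\eta_vg_v$$

is a nonnegative random vector with finitely many values and $\mathbb E\,ww^T=M$. This proves complete positivity.

The matrix $ww^T$ is a fixed linear image of the symmetric $r\times r$ matrix $Z=\binom1\eta\binom1\eta^T$. By (4.1), each identity

$$\eta_v^2=\theta_vY_v^2+\kappa_v\sqrt{\theta_v}\,Y_v\eta_v$$

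is a homogeneous linear equation in the entries of $Z$. These $r-1$ equations are independent: the equation for $v$ involves $Z_{vv}$, and involves $Z_{uu}$ for another $u\in S$ only if $u$ is an ancestor of $v$. So the matrices $ww^T$ span a space of dimension at most

$$\binom{r+1}2-(r-1)=\binom r2+1 .$$

Carathéodory's theorem for cones gives the upper bound.

Sharpness is trivial for $r=1$. For $r\ge2$, take $M=C(p^1,\dots,p^{r-1})$ with $p^i=(p_i,1-p_i)$ and the $p_i$ algebraically independent. Lemma 4.1 gives a space with at most $\operatorname{cpr}(M)$ points in which $1$, the $p_i$, and the $p_ip_j$ with $i<j$ are all sums of point probabilities. These $\binom r2+1$ numbers are linearly independent over $\mathbb Q$, so there are at least that many points. □

## 5 When Exactness Requires a Design

Theorem 3.1 concerns the worst matrix in each class. We now turn to Question 2, using larger versions of Example 1. A *Hadamard matrix* of order $r$ is a matrix $Q\in\{\pm1\}^{r,r}$ with $QQ^T=rI$.

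The link between pairwise independence and Hadamard matrices goes back to Lancaster [12]. Gribling, de Laat, and Laurent [8] connected Hadamard matrices with a different parameter, the real completely positive semidefinite rank. Bengtsson and Ericsson [1] characterized affine planes by means of certain *regular* simplices. In (1.1) neither symmetry nor regularity is assumed, and Lemma 4.1 is what forces them.

**THEOREM 5.1** *Let $k\ge2$, let $y=(1,1,2,2,\dots,k,k)^T$, and let*

$$V=yy^T+\bigoplus_{i=1}^k\ i^2\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

*Then $V$ is positive semidefinite, of Soules type, and of rank $k+1$. For each $1\le r\le k+1$, the matrix $B_r$ is unique and nonnegative, and the following are equivalent:*

(i) *The minimum in (1.1) equals $\|V-B_r\|_F$.*

(ii) *$B_r=WW^T$ for some nonnegative $W\in\mathbb R^{2k,r}$.*

(iii) *A Hadamard matrix of order $r$ exists.*

**Proof:** Take $x=y/\|y\|_2$ and any tree having the pairs $\{2i-1,2i\}$ among its nodes. The vectors of these nodes are $g_i=e_{2i-1}-e_{2i}$. The nonzero eigenvalues of $V$ are $\|y\|_2^2>2k^2>\dots>2\cdot 1^2$, with eigenvectors $y,g_k,\dots,g_1$. Therefore

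$$B_r=\operatorname{diag}(y)\,GG^T\operatorname{diag}(y),\qquad G=[\mathbf 1,g_k,\dots,g_{k-r+2}].$$

The entries of $GG^T$ are $0$, $1$, or $2$, so $B_r\ge0$. The case $r=1$ is trivial, and (ii) clearly implies (i).

Assume (iii), and normalize a Hadamard matrix $Q$ so that its first row is $\mathbf 1^T$. Then $GQ\ge0$ and $(GQ)(GQ)^T=rGG^T$, which gives (ii).

Assume (i). Then $GG^T$ is exact. It has the principal submatrix $C(p^1,\dots,p^{r-1})$ with all $p^i=(\frac12,\frac12)$. Lemma 4.1 gives pairwise independent uniform signs $U_1,\dots,U_{r-1}$ on at most $r$ points, with probabilities $\pi_z$. The matrix with rows

$$\sqrt{\pi_z}\,\bigl(1,U_1(z),\dots,U_{r-1}(z)\bigr)$$

has $r$ orthonormal columns, so it is square and orthogonal. Its rows have norm $1$, so every $\pi_z=1/r$. Multiplying it by $\sqrt r$ gives a Hadamard matrix. □

Thus, in this family, (1.1) misses the Eckart–Young bound at every $3\le r\le k+1$ not divisible by $4$. The assertion that it attains the bound at all multiples of $4$, for all $k$, is equivalent to Hadamard's conjecture.

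**REMARK 5.2** (**A Distance Matrix**) The same phenomenon occurs if we keep the ordering in (1.2) and drop only $d_n\ge0$. The matrix $D=J-\sum_{i=1}^kg_ig_i^T$ lists the squared distances between the points $\pm e_i/\sqrt2$ in $\mathbb R^k$. Its eigenvalues $2k,0,\dots,0,-2,\dots,-2$ are nonincreasing along a Soules basis that lists the pairs last. Exchanging the two columns of each pair turns $D$ into $J+\sum_ig_ig_i^T$. Hence *$D$ is exact if and only if a Hadamard matrix of order $k+1$ exists*. The case $k=2$ is the matrix of [10, Example 3.1].

**THEOREM 5.3** *For $q\ge2$, let $V=(qI_q)*\dots*(qI_q)$, with $q+1$ blocks. Then $V$ is of Soules type and has rank $q^2$. It is exact if and only if a projective plane of order $q$ exists.*

**Proof:** The matrix is $C(p^1,\dots,p^{q+1})$ with uniform laws. It is a tight matrix for constant $x$, with $|S|=(q+1)(q-1)$. This gives the first assertion.

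If a plane exists, let $W$ be the line–point incidence matrix of an associated affine plane, with the lines grouped by parallel class. Then $W$ has $q^2$ columns and $V=WW^T$.

Conversely, if $V$ is exact, Lemma 4.1 gives $q+1$ pairwise independent uniform $q$-valued variables on at most $q^2$ points. Any two of them must take each pair of values at exactly one point. Using two as row and column coordinates, the others form $q-1$ mutually orthogonal Latin squares. These determine a projective plane of order $q$. □

## 6 When All Ranks Are Considered at Once

We now consider the question posed in [2]. We shall encode a partition problem in three pairwise independent random variables. Additional eigenvectors, with large eigenvalues but small coefficients $c_v$, will raise the rank enough for every intermediate truncation to be factored.

**THEOREM 6.1** *It is strongly NP-hard to decide, for a rational symmetric nonnegative matrix $V$, whether $B_r$ is exact for all $r=1,\dots,\operatorname{rank}(V)$. This remains true when $V$ is positive semidefinite, doubly stochastic, and of Soules type, its nonzero eigenvalues are distinct, and all its truncations $B_r$ are nonnegative.*

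**Proof:** We reduce from 3-PARTITION, which is strongly NP-complete [6]. An instance consists of positive integers $a_1,\dots,a_{3m}$, with $m\ge2$, whose sum is $mb$ and which satisfy $b/4<a_j<b/2$. It is solvable if they can be divided into $m$ groups of sum $b$.

Put $t=3m+1$, $\Lambda=2mb$, and

$$(\alpha_1,\dots,\alpha_t)=(2a_1,\dots,2a_{3m-1},\,2a_{3m}-1,\,1).$$

Call $\phi:\{1,\dots,t\}\to\{1,\dots,m\}$ *balanced* if each fiber has $\alpha$-weight $2b$. Only the last two weights are odd, so every balanced map satisfies

$$\phi(t-1)=\phi(t). \tag{6.1}$$

Hence a balanced map exists if and only if the instance is solvable. Let $p^1$ and $p^2$ be uniform on $\{1,\dots,m\}$, and let $p^3=\alpha/\Lambda$.

*Step 1: The matrix.* We take $x$ constant, so that $p_v=|v'|/|v|$. For each $p\in\{p^1,p^2,p^3\}$ we build a separate chain of nodes. Write $\Lambda p=(\beta_1,\dots,\beta_h)$, which is an integer vector, and put $\tau_j=\beta_j+\dots+\beta_h$. Given integers $k_1>\dots>k_{h-1}\ge1$, choose sets $v_j=v_j'\cup v_j''$, $1\le j<h$, and coefficients such that

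$$|v_j'|=k_j\beta_j,\qquad |v_j''|=k_j\tau_{j+1},\qquad v_{j+1}\subset v_j'',\qquad c_{v_j}=\Lambda/\tau_j .$$

The three chains occupy disjoint index sets and have $e=2(m-1)+t-1$ nodes in all. For their integers $k_j$ we use $e,e-1,\dots,1$, running through the first chain, then the second, then the third.

Next put

$$s=mt-1-e=(m-1)(3m-1),\qquad \delta=\frac1{m^2t\Lambda}.$$

Add disjoint nodes $u_1,\dots,u_s$ on new indices. Each has two children of equal size, with $|u_i|=2(\Lambda e+i)/\delta$ and $c_{u_i}=\delta$.

Let $n$ be the total number of indices. Complete these sets to a binary tree, let $S$ consist of the chain nodes and the $u_i$, and let $M$ be given by (2.1). Put $V=M/n$. It is positive semidefinite, has row sums $1$, and has rank $1+s+e=mt$.

The eigenvalue of $M$ belonging to $g_v$ is $c_v|v|$. So the nonzero eigenvalues are distinct. In decreasing order they are $n$, then the numbers $2(\Lambda e+i)$, and then $\Lambda e,\dots,2\Lambda,\Lambda$ along the chains.

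*Step 2: Its truncations.* The matrix $M_r=nB_r$ retains some number $s'$ of the nodes $u_i$ and the first $j_1,j_2,j_3$ nodes of the three chains, where

$$r=1+s'+j_1+j_2+j_3 .$$

Partition $M_r$ according to the three chains and the sets $u_i$. The off-diagonal blocks equal $J$. The block on $u_i$ is $J$ or $J+\delta g_{u_i}g_{u_i}^T$.

In a chain, $c_{v_j}=\prod_{i<j}1/q_{v_i}$, so the block obtained by retaining its first $j$ nodes is a tight matrix. By (2.3) and Lemma 2.1, it equals

$$P^T\operatorname{diag}(\Lambda/\beta_1,\dots,\Lambda/\beta_j,\Lambda/\tau_{j+1})\,P,\qquad P\ge0,\quad P^T\mathbf 1=\mathbf 1, \tag{6.2}$$

and the diagonal factor is one of its principal submatrices. The entries of that factor are the reciprocal probabilities of $\min\{U,j+1\}$, where $U$ has law $p$.

In particular, all $B_r$ are nonnegative. Every entry of $M$ is one of $0$, $1$, $1\pm\delta$, $\Lambda/\beta_j$, or $\Lambda/\tau_j$. Thus $n$ and all numerators and denominators in $V$ are bounded by a polynomial in $m$ and $b$, and $V$ can be computed in time polynomial in $m$ and $b$.

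*Step 3: If $V=B_{mt}$ is exact, the instance is solvable.* The matrix $M$ has $C(p^1,p^2,p^3)$ as a principal submatrix. Lemma 4.1 gives pairwise independent $U_1,U_2,U_3$ with these laws on at most $mt$ points. The pair $(U_1,U_3)$ takes $mt$ values, so it determines the point. Hence $U_2=\psi(U_1,U_3)$ for some function $\psi$. Conditional on $U_1=1$, the variable $U_3$ has law $p^3$ and $U_2$ is uniform. Therefore $\psi(1,\cdot)$ is balanced.

*Step 4: A small sample space for each $r$.* Conversely, let $\phi$ be balanced. Take independent $U_1,U_3$ with laws $p^1,p^3$, and let $U_2\equiv U_1+\phi(U_3)\pmod m$. Both $U_1$ and $\phi(U_3)$ are uniform, so the three variables are pairwise independent.

Fix $r$ and put $\widehat U_i=\min\{U_i,j_i+1\}$. We claim that the joint law of the $\widehat U_i$ can be realized on at most $r$ points, each of probability at least $1/(m\Lambda)$.

If $r\le s+1$, all the $\widehat U_i$ are constant, and one point suffices. If $r>s+1$ and $j_3=0$, use the $m^2$ values of $(U_1,U_2)$, noting that $m^2\le s+1$.

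If $j_3\ge1$, all nodes outside the third chain are retained. With $\nu=t-j_3$, we then have $r=mt-(\nu-1)$. Use as points the values of $(U_1,\widehat U_3,\phi(U_3))$. Each has probability at least $1/(m\Lambda)$. Their number is $m(t-\nu+f)$, where $f$ is the number of values that $\phi$ takes on the last $\nu$ indices. We therefore need

$$m(\nu-f)\ge\nu-1 .$$

This is clear for $\nu=1$. For $\nu\ge2$, (6.1) gives $d:=\nu-f\ge1$. Since $f\le m$, we obtain $\nu-1\le d+m-1\le md$. The claim follows.

*Step 5: The factorization.* Split one point into at most $mt$ equal parts, so that there are exactly $r$ points, each of probability at least $\delta$. The constants and the functions of the individual $\widehat U_i$ span a space of dimension at most $1+j_1+j_2+j_3=r-s'$. For the inner product $\mathbb E\,\zeta\zeta'$, choose orthonormal functions $\zeta_i$ orthogonal to this space, one for each retained node $u_i$. They satisfy $|\zeta_i|\le\delta^{-1/2}$ at every point.

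Define a random vector $w\in\mathbb R^n$ block by block:

- On the $i$th chain, let $w=P^Te_a/\Pr(\widehat U_i=a)$ when $\widehat U_i=a$, with $P$ as in (6.2).
- On a retained $u_i$, let $w=\mathbf 1+\sqrt\delta\,\zeta_i\,g_{u_i}$.
- On every other $u_i$, let $w=\mathbf 1$.

Since $g_{u_i}=\pm1$ on $u_i$, we have $w\ge0$. Every block has mean $\mathbf 1$, and its second moment matrix is the corresponding diagonal block of $M_r$. Different blocks are uncorrelated, by pairwise independence and the choice of the $\zeta_i$. Hence $\mathbb E\,ww^T=M_r$. This is a sum of $r$ nonnegative rank one matrices, so $B_r$ is exact.

Thus all the $B_r$ are exact if the instance is solvable, and $B_{mt}$ is not exact otherwise. □

Unless P $=$ NP, therefore, no characterization of the kind requested in [2] can be checked in polynomial time. This is so already for matrices that satisfy the hypotheses of [2, Theorem 5.2] except for the order of their eigenvalues.

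One gap remains. For $r\ge2$, Theorem 3.1 and Corollary 3.3 place the largest unrestricted nonnegative rank of a rank $r$ matrix of Soules type between $3r/2-1$ and $2r-2$. The upper value is attained for $r=2,3,4$. We do not know the answer for larger $r$.
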